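\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}

\title{Tessellated Discrepancies Are Equivalent to the\\ Wasserstein Distance, Uniformly in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-adversarial auto-encoders compare the encoded distribution $Q$ with a prior $P$ through a cheap discrepancy, which can miss most of their Wasserstein distance. Gai and Zhang proposed to repair this by tessellating the latent space and adding up local discrepancies. We prove that their idea, applied at all scales, recovers the Wasserstein distance. Let $P$ be uniform on a torus or a cube. We construct nested random tessellations for which the sum of the local squared discrepancies lies between $cW_2^2(P,Q)$ and $CW_2^2(P,Q)$ in expectation. The measure $Q$ is arbitrary, and the constants do not depend on the dimension. The local discrepancy can be the Gaussian Wasserstein distance, a smoothed sliced distance, or just the distance between two centroids. Unsmoothed sliced distances lose at most a logarithm. We also obtain a dimension-free localization theorem for $W_2$ on cells with sharp boundaries. As a consequence, designed batches of two points give an unbiased estimate of a loss equivalent to $W_2^2$, while independent batches of any fixed size cannot.
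\end{abstract}

\section{Introduction}

A generative auto-encoder has to push the distribution $Q$ of its codes towards a prior $P$ that is easy to sample. The quadratic Wasserstein distance $W_2(P,Q)$ is a natural measure of the remaining error, but computing it requires solving a global transport problem. In practice it is replaced by a trained discriminator or by an explicit formula, such as a kernel discrepancy \citep{tolstikhin} or the sliced-Wasserstein (SW) distance \citep{kolouri}. Explicit formulas are stable and cheap. Their weakness is that they can be far smaller than $W_2$, and the gap widens with the dimension.

\citet{gai} proposed a remedy, the tessellated Wasserstein auto-encoder (TWAE). They cut the support of a uniform prior into $m$ cells, assign one batch of codes to each cell, and sum a cheap discrepancy over the cells. In their experiments this improves both the SW distance and the Gaussian Wasserstein (GW) distance, which sees only means and covariances. Their analysis bounds the measurement error by a multiple of the quantization energy of the tessellation. That bound is additive, so it says little when $Q$ is close to $P$. It also deteriorates with the dimension $d$: the optimal energy has order $m^{-2/d}$ \citep{graf}, so the rate $m^{-1/2}$ stated there for it can hold only when $d\le4$. Two questions therefore remain. Can tessellation make a cheap discrepancy as strong as the Wasserstein distance, even in high dimension? And can designed batches do something that random batches cannot?

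In this paper we answer both questions positively for a multiscale version of TWAE. We take the uniform prior on the flat torus, which covers the cube by reflection, and construct nested random tessellations $\V_0,\V_1,\dots$ into boxes. Write $P_V$ and $Q_V$ for the conditional distributions on a cell $V$. The simplest case of our main theorem is
\begin{equation}\label{eq:intro}
c\,W_2^2(P,Q)\;\le\;\sum_{\ell\ge0}\E\sum_{V\in\V_\ell}Q(V)\,\big|\operatorname{mean}(Q_V)-\operatorname{mean}(P_V)\big|^2\;\le\;C\,W_2^2(P,Q).
\end{equation}
Here $Q$ is any probability measure, for instance an empirical one, and $c,C>0$ are universal. The middle term involves no optimization and no assignment step. The same statement holds for the GW distance and for a whole class of other local discrepancies.

The main difficulty is the upper bound. A cell with sharp faces detects arbitrarily fine structure in $Q$, so the sum could count that structure once at every scale. This does happen for the usual randomly shifted grid. In high dimension, moreover, almost every point of a cell is close to some face. We rotate the cells independently in $d/2$ coordinate planes and prove a planar inequality showing that little information then leaks through the faces. The inequality is stated in terms of entropy, so the chain rule carries it to every dimension without loss.

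Section 2 reviews earlier work and the tools we use. Section 3 gives the construction and the main results, and Section 4 proves them. Section 5 shows by examples which ingredients are necessary. Section 6 discusses limitations.

\section{Related Work}

We recall the relevant discrepancies in Sec 2.1, compare with earlier estimates of $W_2$ in Sec 2.2, and collect facts about entropy in Sec 2.3. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\gamma_s$ denotes the Gaussian law $N(0,s^2I)$ or its density.

\subsection{Cheap discrepancies}

Let $\mu,\nu$ have means $m,m'$ and covariances $\Sigma,\Sigma'$. Their GW distance is given by
\[
GW^2(\mu,\nu)=|m-m'|^2+\mathcal B^2(\Sigma,\Sigma'),\qquad
\mathcal B(\Sigma,\Sigma')=\min_{O\ \mathrm{orthogonal}}\|\Sigma^{1/2}-O\Sigma'^{1/2}\|_F,
\]
and it is at most $W_2(\mu,\nu)$ \citep{gelbrich}. The squared SW distance is the average of $W_2^2$ over one-dimensional projections, and Max-SW takes the maximum. Each of $GW$, $\sqrt d\,SW$ and Max-SW lies between $|m-m'|$ and $W_2$.

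None of them is equivalent to $W_2$. The GW distance can vanish between different measures. The reverse inequalities for sliced distances have H\"older exponents of order $1/d$ \citep{bonnotte}, and \citet{carlier} determined the sharp exponent for $W_1$. Evaluating a transport cost on random batches introduces a further bias \citep{bellemare,boite}.

\subsection{Multiscale bounds and localization}

Dyadic cell counts give upper bounds on Wasserstein distances \citep{dereich,fournier}, but these bounds cannot be reversed up to a constant. Randomly shifted quadtrees approximate $W_1$ with a logarithmic distortion \citep{charikar,indyk}; see \citet{teshigawara} for a recent variant. An unbounded distortion is unavoidable for embeddings of $W_1$ into $L_1$, already in the plane \citep{naor}.

For $W_2$, two-sided comparisons are known with the $\dot H^{-1}$ norm \citep{loeper,peyre} and with a pair of different Besov norms \citep{niles}. They need a bounded density for $Q$. This excludes empirical measures and measures on a low-dimensional manifold. Even for a product measure, the density bound is typically exponential in $d$.

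The closest results to our localization theorem are those of \citet{tolsa} and \citet{peyre}. They multiply both measures by a bump function that vanishes quadratically at the boundary of a ball. They then bound the local squared distance by a dimension-dependent multiple of the global one, of order $d$ in Peyre's version. Their bounds hold for a fixed ball and allow a non-uniform reference density. Ours holds on average over the tessellation, for sharp cut-offs, with a universal constant.

\subsection{Entropy and the heat flow}

Let $P$ be uniform on a rectangular flat torus. For a density $f$ with respect to $P$, put $\Ent(f)=\int f\log f\,dP$ and $I(f)=\int|\nabla f|^2/f\,dP$. Neither increases under convolution with a probability measure. For a probability measure $Q$ put
\[
\rho_s=Q*\gamma_s,\qquad H(s)=\Ent(\rho_s),\qquad a_j=H(2^{-j})-H(2^{-j+1})\ge0 .
\]
Then $H'(s)=-sI(\rho_s)$. We use three published inequalities.
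\begin{itemize}
\item[(LS)] The uniform measure on a box or a rectangular torus with sides at most $L$ satisfies $\Ent(f)\le CL^2I(f)$. On the torus one can take $C=1/(8\pi^2)$ \citep[Chapter 5]{bakry}.
\item[(T)] If $\mu$ is the image of a standard Gaussian under an $L$-Lipschitz map, then $W_2^2(\mu,\nu)\le2L^2\KL(\nu\|\mu)$ for all $\nu$ \citep{talagrand}.
\item[(EVI)] For almost every $t>0$, $\frac{d}{dt}W_2^2(\rho_{\sqrt t},P)\le-\Ent(\rho_{\sqrt t})$ \citep{erbar}.
\end{itemize}

The next lemma is a short consequence of known arguments. Its second half is the F\"ollmer coupling of \citet{lehec}, in the form used by \citet[inequality (16)]{mikulincer}.

\begin{lemma}\label{lem:heat}
If all periods of the torus are at most $2$, then
\[
c\sum_{j\ge0}4^{-j}H(2^{-j})\le W_2^2(P,Q)\le C\sum_{j\ge1}4^{-j}a_j .
\]
\end{lemma}

\begin{proof}
Write $q_t=\rho_{\sqrt t}$ and $e(t)=\Ent(q_t)$, so that $e'=-I(q_t)/2$. By (EVI), $\int_0^\infty e\,dt\le W_2^2(P,Q)$. Since $e$ decreases, the first inequality follows.

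For the second, suppose first that $Q$ has a smooth positive density. Let $X_0\sim q_T$ and $dX_t=v_t\,dt+dB_t$, where $v_t=\nabla\log q_{T-t}(X_t)$ and $B$ is a Brownian motion. Then $X_t\sim q_{T-t}$, and $v_t$ is a bounded martingale by It\^o's formula. As $X_0+B_T\sim q_{2T}$,
\[
W_2^2(Q,q_{2T})\le\E\Big|\int_0^Tv_t\,dt\Big|^2=2\int_0^T(T-t)\E|v_t|^2dt=2\int_0^TtI(q_t)\,dt\le4\int_0^\infty e\,dt .
\]
Letting $T\to\infty$ gives $W_2^2(P,Q)\le4\int_0^\infty e\,dt$. For general $Q$, apply this to $q_\delta$ and let $\delta\to0$.

By (LS), $e'\le-\pi^2e$. Hence $\int_0^\infty e\,dt\le C\sum_{j\ge0}4^{-j}H(2^{-j})$ and $H(1)\le a_1$. Now use $H(2^{-j})=H(1)+a_1+\dots+a_j$.
\end{proof}

\section{Multiscale Tessellated Discrepancies}

We define the tessellations in Sec 3.1, state the equivalence with $W_2$ in Sec 3.2, and apply it to batch design in Sec 3.3.

\subsection{Model Construction}

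Let $P$ be uniform on $\T^d=\R^d/\Z^d$, with $d$ even. We write a point as $y=(y_1,\dots,y_{d/2})$ with \emph{blocks} $y_i\in\T^2$.

We start from the classical Pythagorean tiling. Let $\theta\in[\pi/6,\pi/3]$, $a=\cos\theta$ and $b=\sin\theta$. The two squares $[0,a)^2$ and $[a,a+b)\times[0,b)$ tile the plane under the lattice spanned by $(a,b)$ and $(-b,a)$. Rotation by $-\theta$ carries this lattice to $\Z^2$. It therefore gives a partition of $\T^2$ into two tilted squares with sides in $[1/2,1]$. Translate the partition by $\omega\in\T^2$. At level $\ell\ge0$, cut each of the two squares into $4^\ell$ equal squares.

Choose $\theta_i$ and $\omega_i$ uniformly and independently for each block, and let $\V_\ell$ be the product of the level-$\ell$ partitions. The tessellations $\V_\ell$ are nested. Every $V\in\V_\ell$ is a Euclidean box with sides in $[2^{-\ell-1},2^{-\ell}]$. We denote its centre by $\hat z_V$ and regard $P_V,Q_V$ as measures on $\R^d$ through the local coordinate $y-\hat z_V$. In particular $P_V$ has mean zero.

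For a measurable local discrepancy $D$, which may depend on the level, define
\[
TW_D^2(P,Q)=\sum_{\ell\ge0}\E\sum_{V\in\V_\ell}Q(V)\,D^2(P_V,Q_V).
\]
The expectation is over the tessellation, and cells with $Q(V)=0$ are omitted.

\begin{definition}
A local discrepancy $D$ is $A$-admissible if, for every cell $V$ of level $\ell$ and every probability measure $\nu$ on $V$,
\[
|\operatorname{mean}(\nu)|\le D(P_V,\nu)\le A\,W_2\big(P_V*\gamma_{2^{-\ell}},\,\nu*\gamma_{2^{-\ell}}\big).
\]
\end{definition}

The centroid distance $|\operatorname{mean}(\nu)|$ is $1$-admissible. So are $\sqrt d\,SW$, Max-SW and $W_2$, when they are evaluated after convolving both measures with $\gamma_{2^{-\ell}}$. The GW distance needs no smoothing.

\begin{lemma}
The GW distance is $22$-admissible.
\end{lemma}

\begin{proof}
Let $h=2^{-\ell}$, and let $\Sigma,\Sigma'$ be the covariances of $P_V,\nu$, with eigenpairs $(\lambda_r,u_r)$ and $(\lambda'_s,u'_s)$. For any function $g$,
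\[
\|g(\Sigma)-g(\Sigma')\|_F^2=\sum_{r,s}\big(g(\lambda_r)-g(\lambda'_s)\big)^2\langle u_r,u'_s\rangle^2 .
\]
Since $\lambda_r\ge h^2/48$, we have $|\sqrt{\lambda_r}-\sqrt{\lambda'_s}|\le15\,|\sqrt{\lambda_r+h^2}-\sqrt{\lambda'_s+h^2}|$. The inequality of \citet{araki} gives $\|M^{1/2}-M'^{1/2}\|_F\le\sqrt2\,\mathcal B(M,M')$ for positive semidefinite $M,M'$. Hence
\[
\mathcal B(\Sigma,\Sigma')\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le15\sqrt2\,\mathcal B(\Sigma+h^2I,\Sigma'+h^2I).
\]
Now apply $GW\le W_2$ to the smoothed measures.
\end{proof}

\subsection{Equivalence with the Wasserstein Distance}

Let $F_\ell$ be the expected relative entropy of the cell counts:
\[
F_\ell=\E\sum_{V\in\V_\ell}Q(V)\log\frac{Q(V)}{P(V)},\qquad\mathcal F=\sum_{\ell\ge0}4^{-\ell}F_\ell .
\]
Since $0\le F_\ell\le d(\ell+1)\log2$, the sum $\mathcal F$ is finite.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every even $d$, every probability measure $Q$ on $\T^d$ and every $A$-admissible $D$,
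\[
c\,W_2^2(P,Q)\le TW_D^2(P,Q)\le CA^2\,W_2^2(P,Q).
\]
Moreover $c\,W_2^2(P,Q)\le\mathcal F\le C\,W_2^2(P,Q)$.
\end{theorem}

The next theorem shows that at any single level, solving the exact transport problems inside the cells costs at most a constant times the global distance.

\begin{theorem}\label{thm:local}
For every even $d$, every $Q$ and every level $\ell$,
\begin{equation}\label{eq:local}
\E\sum_{V\in\V_\ell}Q(V)\,W_2^2(P_V,Q_V)\le C\,W_2^2(P,Q).
\end{equation}
Suppose that $|\operatorname{mean}(\nu)|\le D(P_V,\nu)\le W_2(P_V,\nu)$, as for the unsmoothed $\sqrt d\,SW$ and Max-SW. Then for $Q\ne P$,
\begin{equation}\label{eq:log}
c\,W_2^2(P,Q)\le TW_D^2(P,Q)\le C\,W_2^2(P,Q)\log\frac d{W_2^2(P,Q)} .
\end{equation}
\end{theorem}

Three reductions extend these results to other priors.
\begin{itemize}
\item If $d$ is odd, append an independent uniform coordinate to $P$ and $Q$. This does not change $W_2$.
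\item If the prior is uniform on the cube $[0,1/2]^d$, give all coordinates independent random signs to obtain measures on $\T^d$. Again $W_2$ is unchanged: a coupling on the cube lifts by using the same signs for both points, and folding back is $1$-Lipschitz.
\item The uniform prior on a ball is carried to a cube by a bi-Lipschitz map with constant Jacobian \citep{griepentrog}. In this last case the constants depend on $d$.
\end{itemize}

\subsection{Designed Batches versus Random Batches}

The squared norm of a mean has an unbiased estimator based on two samples. This gives Algorithm \ref{alg}, in which a batch is a pair of codes from the same cell.

\begin{algorithm}[h]
\caption{Loss on a designed batch of size two}\label{alg}
\begin{algorithmic}[1]
\State draw the tessellation, and draw a level $\ell\ge0$ with probability $\frac34\,4^{-\ell}$
\State draw $Y\sim Q$ and find the cell $V\in\V_\ell$ that contains it
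\State draw $Y'$ from $Q$ conditioned on $V$, independently of $Y$ given $V$
\State \Return $\mathcal L=4^\ell\,\langle Y-\hat z_V,\,Y'-\hat z_V\rangle$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
Let $d\ge2$ be even.
\begin{enumerate}
\item For every $Q$, Algorithm \ref{alg} satisfies $cW_2^2(P,Q)\le\E\mathcal L\le CW_2^2(P,Q)$ and $|\mathcal L|\le d/4$.
\item Fix a batch size $n$. Let $\psi$ be a function of $n$ independent samples from $Q$ and of independent auxiliary randomness, integrable for every $Q$. Then there are no constants $0<c'\le C'<\infty$, even depending on $d$, $n$ and $\psi$, such that $c'W_2^2(P,Q)\le\E\psi\le C'W_2^2(P,Q)$ for all $Q$.
\end{enumerate}
\end{theorem}

The number $d/4$ is the squared diameter of $\T^d$. In these units, the average of $m$ runs of Algorithm \ref{alg} has standard error at most $1/\sqrt m$ in every dimension.

\section{Theoretical Analysis}

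After fixing notation in Sec 4.1, we prove the lower bound in Sec 4.2. The planar inequality is proved in Sec 4.3 and extended to all dimensions in Sec 4.4. Sec 4.5 completes the proofs of the theorems.

\subsection{Cells as Noisy Observations}

Let $Y\sim Q$, the tessellation, and a standard Gaussian vector $G\in\R^d$ be independent. Let $\Xi_\ell$ record the tessellation and the level-$\ell$ cell containing $Y$. Let $\hat Z_\ell$ be the centre of this cell, and put $U_\ell=Y-\hat Z_\ell$. The cell equals $\hat Z_\ell+2^{-\ell}S$, where $S=\prod_iS_i$ is a product of squares centred at the origin.

Given the angles, $Y-\omega$ is uniform and independent of $Y$. As in dithered quantization \citep{zamir}, this has three consequences.
\begin{itemize}
\item The pair $(S,U_\ell)$ is independent of $Y$, and given $S$ the vector $U_\ell$ is uniform on $2^{-\ell}S$.
\item The squares $S_i$ are independent and identically distributed. Each has a uniform angle $\theta_i$ and side $\cos\theta_i$ or $\sin\theta_i$.
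\item The variable $\Xi_\ell$ is equivalent to $(S,\hat Z_\ell)$ together with a cell index that is independent of $(Y,\hat Z_\ell)$ given $S$.
\end{itemize}
Write $\kappa_A$ for the uniform density on a set $A$. Given $S$, the centre $\hat Z_\ell$ has density $Q*\kappa_{2^{-\ell}S}$. Given $(S,\hat Z_\ell)$, the vector $U_\ell$ has law $Q_V$. In particular,
\[
F_\ell=\E\Ent(Q*\kappa_{2^{-\ell}S}),\qquad
B_\ell:=\E\sum_{V\in\V_\ell}Q(V)|\operatorname{mean}(Q_V)|^2=\E\big|\E[U_\ell\mid S,\hat Z_\ell]\big|^2 .
\]

An \emph{observation} $O$ is a function of $Y$, the tessellation and $G$. It is an observation \emph{of block $i$} if it depends only on $(Y_i,\theta_i,\omega_i,G_i)$. Let $K(O)$ be the relative entropy of the law of $O$ when $Y\sim Q$ with respect to its law when $Y\sim P$. Put $K(O'\mid O)=K(O,O')-K(O)$. Thus $F_\ell=K(\Xi_\ell)=K(S,\hat Z_\ell)$. We use two rules.
\begin{itemize}
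\item[(K1)] Processing an observation, possibly with fresh randomness, does not increase $K$.
\item[(K2)] Let $O,O'$ be observations of block $i$, and let $R$ be an observation of the other blocks. Then $K(O'\mid O,R)=\E K_\mu(O'\mid O)$. Here $\mu$ is the law of $Y_i$ given $R$, and $K_\mu$ is the planar quantity with $\mu$ in place of $Q$. Adding further observations of the other blocks to $R$ does not decrease $K(O'\mid O,R)$.
\end{itemize}
Rule (K2) holds because the blocks are independent under $P$. The increase in its last statement is a conditional mutual information.

\subsection{Centroids Control the Wasserstein Distance}

\begin{proposition}\label{prop:lower}
$W_2^2(P,Q)\le C\sum_{\ell\ge0}B_\ell$.
\end{proposition}

\begin{proof}
Condition on $S$. Put $h=2^{-\ell}$, $U=U_\ell$ and $B_\ell(S)=\E|\E[U\mid\hat Z_\ell]|^2$. For $s>0$, the point $Z=\hat Z_\ell+sG$ has density $p_s=\rho_s*\kappa_{hS}$. Let $b(z)=\E[U\mid Z=z]$. Jensen's inequality gives $\int|b|^2p_s\le B_\ell(S)$.

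We compare $b$ with $\nabla\log p_s$. Use orthonormal directions $e_1,\dots,e_d$ along the edges of $S$. Fix $r$, and let $L\in[h/2,h]$ be the side of $hS$ in direction $e_r$. Let $q$ be the density of $Z+U_re_r$, which is a mixture of translates of $\rho_s$. With averages taken over $t\in[-L/2,L/2]$,
\[
p_s(z)=\avg_t\,q(z+te_r),\qquad p_s(z)b_r(z)=\avg_t\,t\,q(z+te_r).
\]
Two integrations by parts give
\[
p_sb_r-\frac{L^2}{12}\partial_rp_s=\avg_t\Big(\frac{t^3}6-\frac{L^2t}{24}\Big)\partial_r^2q(z+te_r).
\]
Three applications of the Cauchy--Schwarz inequality then give
\[
\int\Big(b_r-\frac{L^2}{12}\partial_r\log p_s\Big)^2p_s
\le L^6\int\frac{(\partial_r^2q)^2}q
\le L^6\int\frac{(\partial_r^2\rho_s)^2}{\rho_s}
\le\frac{2L^6}{s^2}\int\frac{(\partial_r\rho_{s/\sqrt2})^2}{\rho_{s/\sqrt2}} .
\]
The last step uses $\partial_r^2\rho_s=\partial_r\rho_{s/\sqrt2}*\partial_r\gamma_{s/\sqrt2}$. Summing over $r$ yields
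\begin{equation}\label{eq:fisher}
I(p_s)\le Ch^{-4}B_\ell(S)+Ch^2s^{-2}I(\rho_{s/\sqrt2}).
\end{equation}
Next, apply (LS) on the box $hS$ to $u\mapsto\rho_s(z+u)/p_s(z)$, multiply by $p_s(z)$, and integrate in $z$. This gives
\begin{equation}\label{eq:gap}
0\le H(s)-\Ent(p_s)\le Ch^2I(\rho_s).
\end{equation}

Take $\sigma=2^{-j}$ and $\ell=j+k$, with $k$ to be chosen. We have $\Ent(p_\sigma)-\Ent(p_{2\sigma})=\int_\sigma^{2\sigma}sI(p_s)\,ds$, and $I(\rho_s)$ decreases in $s$. So \eqref{eq:fisher} and \eqref{eq:gap} give
\[
a_j\le C\sigma^2h^{-4}B_{j+k}(S)+Ch^2I(\rho_{\sigma/\sqrt2}).
\]
Also $\sigma^2I(\rho_{\sigma/\sqrt2})\le8\int_{\sigma/2}^{\sigma/\sqrt2}sI(\rho_s)\,ds\le8a_{j+1}$. Averaging over $S$, we obtain
\[
4^{-j}a_j\le C16^kB_{j+k}+C4^{-k}\,4^{-j-1}a_{j+1}.
\]
Fix a universal $k$ with $C4^{-k}\le1/2$ and sum over $j\ge1$. The series $\sum4^{-j}a_j$ is finite by Lemma \ref{lem:heat}, so the last term can be absorbed into the left side. The second inequality of Lemma \ref{lem:heat} finishes the proof.
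\end{proof}

\subsection{A Planar Inequality}

In this subsection $d=2$, so $S$ is a single random square. For a probability measure $\mu$ on $\T^2$, let $F_\ell(\mu)$ be the quantity $F_\ell$ computed for $Q=\mu$, and put
\[
\Lambda_\ell(\mu)=\sum_{j\ge1}2^{-5j/2}\big(F_{\ell+j}(\mu)-F_\ell(\mu)\big).
\]
All that matters about the exponent $5/2$ is that it exceeds $2$.

The gain comes from the average Fourier decay of a rotated square, a familiar tool in discrepancy theory \citep{beck}. Let $p$ be a function on $S$, possibly depending on $S$, with $\|p\|_{C^2(S)}\le1$. In coordinates along the edges of $S$, integration by parts gives $|\widehat{p\kappa_S}(\xi)|\le C(1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}$. Integrating the square of this bound over the angle gives
\begin{equation}\label{eq:decay}
\E|\widehat{p\kappa_S}(\xi)|^2\le C(1+|\xi|)^{-3}.
\end{equation}

For the next lemma, dilate the torus by $2^\ell$, so that the level-$\ell$ cell is a translate of $S$. We identify $\mu$ with a periodic measure on $\R^2$ of mass one per period. Densities are taken with respect to Lebesgue measure, and unmarked integrals of periodic functions are over one period.

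\begin{lemma}\label{lem:planar}
Let $f=\mu*\kappa_S$. Let $k$ be a random function determined by $S$, supported in the disc $B(0,2)$, with integral zero. Suppose that $\|k\|_1\le\eta$ and $\E|\hat k(\xi)|^2\le\eta(1+|\xi|)^{-11/4}$ for all $\xi$. Then
\[
\E\int\min\Big\{|k*\mu|,\ \frac{(k*\mu)^2}f\Big\}\le C\eta\,\Lambda_\ell(\mu).
\]
\end{lemma}

\begin{proof}
Fix a possible value $S'$ of the random square, with edge vectors $e_1,e_2$. For $j\in\Z$ put
\[
\kappa_j=\kappa_{2^{-j}S'},\qquad f_j=\mu*\kappa_j,\qquad\mathcal E_j=\int f_j\log f_j .
\]
We prove the bound with $\Lambda'=\sum_{j\ge1}2^{-5j/2}(\mathcal E_j-\mathcal E_0)$ in place of $\Lambda_\ell(\mu)$. Averaging over $S'$ then gives the lemma. Note that $\kappa_{j-1}=\kappa_j*\tau_j$, where $\tau_j$ is uniform on the four points $2^{-j-1}(\pm e_1\pm e_2)$. In particular $\mathcal E_j$ increases with $j$. Let $\Phi(t)=t\log t-t+1$.

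\emph{Step 1: local entropies.} For $j\ge-J$, cut the square $x+2^JS'$ into $4^{j+J}$ translates of $2^{-j}S'$, with centres $x+b$. We call these its subsquares of generation $j$. The mean density of $\mu$ on such a subsquare is $f_j(x+b)$, and the average of these numbers is $f_{-J}(x)$. Define
\[
\alpha_j^J(x)=f_{-J}(x)\avg_b\Phi\Big(\frac{f_j(x+b)}{f_{-J}(x)}\Big),\qquad\text{so that}\qquad\int\alpha_j^J=\mathcal E_j-\mathcal E_{-J}.
\]
We set $\alpha_j^J(x)=0$ if $f_{-J}(x)=0$. We claim that
\begin{equation}\label{eq:alpha}
\int\alpha_3^6+\sum_{i>-5}2^{-5i/2}\int\alpha_i^5\le C\Lambda' .
\end{equation}
It suffices to prove $\mathcal E_j-\mathcal E_{j-1}\le C(\mathcal E_{j+1}-\mathcal E_j)$, since then $\mathcal E_0-\mathcal E_{-6}\le C(\mathcal E_1-\mathcal E_0)$.

On $[0,4]$ the function $\Phi(t)$ is comparable to $(\sqrt t-1)^2$. Applied to the four children of a square, this shows that $\mathcal E_j-\mathcal E_{j-1}$ is comparable to
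\[
\delta_j=\sum_{r=1}^2\big\|\sqrt{f_j}(\cdot+2^{-j}e_r)-\sqrt{f_j}\big\|_2^2 .
\]
Now $f_j=f_{j+1}*\tau_{j+1}$, and $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex. So replacing $f_j$ by $f_{j+1}$ in $\delta_j$ can only increase it. Splitting each shift into two halves gives $\delta_j\le4\delta_{j+1}$. This proves \eqref{eq:alpha}.

\emph{Step 2: local variances.} Let $v_j(x)=\avg_b(f_j(x+b)-f_{-5}(x))^2$, with the average over the subsquares of generation $j$ of $x+2^5S'$. We claim that
\begin{equation}\label{eq:var}
v_j(x)\le Cf_{-5}(x)\sum_{-5<i\le j}4^{j-i}\alpha_i^5(x).
\end{equation}
By homogeneity, assume $f_{-5}(x)=1$. Subsquares of density at most $2$ contribute at most $C\alpha_j^5(x)$, because $(t-1)^2\le C\Phi(t)$ on $[0,2]$.

Consider the subsquares with density in $(2\cdot4^r,2\cdot4^{r+1}]$, where $r\ge0$. Densities are at most $4^{j+5}$, so $j-r>-5$. Each of these subsquares has an ancestor of generation $j-r$ with density above $2$. Since $t\le C\Phi(t)$ for $t\ge2$, the ancestors carry a fraction at most $C\alpha_{j-r}^5(x)$ of the mass. The class therefore contributes at most $C4^r\alpha^5_{j-r}(x)$ to $v_j(x)$. Summing over $r$ proves \eqref{eq:var}.

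\emph{Step 3: a linear estimate on a patch.} Let $A=x_0+S'$. We claim that
\begin{equation}\label{eq:patch}
\E\int_A(k*\mu)^2\le C\eta\sum_{j\ge0}2^{-5j/2}\int_Av_j .
\end{equation}
Put $g_j=f_j*\kappa_j$, $k_0=k$, and $k_j=k-k*\tau_j*\tau_j$ for $j\ge1$. By telescoping, $k*\mu=\sum_{j\ge0}k_j*g_j$ in $L^1_{\rm loc}$. Each $k_j$ has integral zero and support in $B(0,3)$. Since $\tau_j$ is centred,
\[
\E|\hat k_j(\xi)|^2\le C\eta(1+|\xi|)^{-11/4}\min\{1,(2^{-j}|\xi|)^4\}\le C\eta\,2^{-11j/4}\qquad(j\ge1).
\]
The final bound also holds for $j=0$. The function $g_j$ does not depend on $S$. So for any constant $a$, Plancherel's theorem applied to $(g_j-a)1_{B(x_0,4)}$ gives
\begin{equation}\label{eq:planch}
\E\int_A(k_j*g_j)^2\le C\eta\,2^{-11j/4}\int_{B(x_0,4)}(g_j-a)^2 .
\end{equation}

To choose $a$, cut $A$ into $4^j$ equal squares and let $A'$ be one that minimizes $\int_{A'}v_j$. It is a fundamental domain for the lattice $\Gamma=2^{-j}(\Z e_1+\Z e_2)$. The offsets $b$ in the definition of $v_j$ are the points of one coset of $\Gamma$ that lie in $2^5S'$. Write each $z\in\R^2$ as $x+b$, with $x\in A'$ and $b$ in that coset, and set $\tilde f(z)=f_{-5}(x)$. The function $\tilde f$ is $\Gamma$-periodic, so $\tilde f*\kappa_j$ is a constant. We take this constant as $a$.

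If $z\in B(x_0,5)$, then $|b|\le6$ and so $b\in2^5S'$. Since $g_j-a=(f_j-\tilde f)*\kappa_j$,
\[
\int_{B(x_0,4)}(g_j-a)^2\le\int_{B(x_0,5)}(f_j-\tilde f)^2\le4^{j+5}\int_{A'}v_j\le4^5\int_Av_j .
\]
Insert this in \eqref{eq:planch} and sum over $j$ by the Minkowski and Cauchy--Schwarz inequalities. As $11/4>5/2$, we obtain \eqref{eq:patch}.

\emph{Step 4: the denominator.} Let $M=f_{-6}(x_0)$. If $M=0$, then $k*\mu$ vanishes on $A$, so assume $M>0$. For $x\in A$ we have $x+2^5S'\subset x_0+2^6S'$, and hence $f_{-5}(x)\le4M$.

Suppose first that every subsquare of generation $3$ of $x_0+2^6S'$ has density at least $M/2$. For $z\in A$, the square $z+S$ contains $B(z,1/4)$, and so it contains one of these subsquares. Thus $f\ge cM$ on $A$ for every $S$. By \eqref{eq:patch} and \eqref{eq:var},
\[
\E\int_A\frac{(k*\mu)^2}f\le C\eta\sum_{j\ge0}2^{-5j/2}\sum_{-5<i\le j}4^{j-i}\int_A\alpha_i^5\le C\eta\sum_{i>-5}2^{-5i/2}\int_A\alpha_i^5 .
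\]
Otherwise $\alpha_3^6(x_0)\ge4^{-9}\Phi(1/2)M$, and then
\[
\int_A|k*\mu|\le\eta\,\mu(B(x_0,3))\le C\eta M\le C\eta\,\alpha_3^6(x_0).
\]
Integrate these bounds over $x_0$ in one period, and apply \eqref{eq:alpha}.
\end{proof}

We need two consequences. The first says that slightly blurring the centre of the cell loses little information. The second says that a very noisy view of the position inside the cell adds little.

\begin{lemma}\label{lem:two}
Let $\mu$ be a probability measure on $\T^2$ and $h=2^{-\ell}$. For $0<\varepsilon\le1\le\lambda$,
\begin{align}
\E\big[\Ent(\mu*\kappa_{hS})-\Ent(\mu*\kappa_{hS}*\gamma_{\varepsilon h})\big]&\le C\varepsilon^{1/4}\Lambda_\ell(\mu),\label{eq:blur}\\
\E\sum_{V\in\V_\ell}\mu(V)\KL(\mu_V*\gamma_{\lambda h}\,\|\,P_V*\gamma_{\lambda h})&\le C\lambda^{-2}\Lambda_\ell(\mu).\label{eq:weak}
\end{align}
\end{lemma}

\begin{proof}
Dilate so that $h=1$, and write $\Lambda=\Lambda_\ell(\mu)$ and $f=\mu*\kappa_S$.

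For $|w|\le1$, the function $k=\kappa_S(\cdot-w)-\kappa_S$ satisfies the hypotheses of Lemma \ref{lem:planar} with $\eta=C|w|^{1/4}$. This follows from $\|k\|_1\le C|w|$, from \eqref{eq:decay}, and from $|e^{i\langle\xi,w\rangle}-1|^2\le C(|\xi||w|)^{1/4}$. Since $(\sqrt s-\sqrt t)^2\le\min\{|s-t|,(s-t)^2/t\}$, we get
\begin{equation}\label{eq:shift}
\big\|\sqrt f(\cdot-w)-\sqrt f\big\|_2^2\le C\big(|w|^{1/4}+|w|^2\big)\Lambda .
\end{equation}
The triangle inequality extends \eqref{eq:shift} to all $w$.

A disc of radius $\varepsilon$ centred in $S$ meets $S$ in area at least $c\varepsilon^2$. Hence $\kappa_S(\cdot-\varepsilon g)\le Ce^{|g|^2}\kappa_S*\gamma_\varepsilon$ for every $g\in\R^2$, and the same inequality holds for $f$. Also $\Phi(t)\le C(1+\log_+t)(\sqrt t-1)^2$. With $G,G'$ independent standard Gaussians in $\R^2$, the entropy difference in \eqref{eq:blur} is therefore
\begin{align*}
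\E_G\KL\big(f(\cdot-\varepsilon G)\,\|\,f*\gamma_\varepsilon\big)
&\le C\,\E_G(1+|G|^2)\big\|\sqrt f(\cdot-\varepsilon G)-\sqrt{f*\gamma_\varepsilon}\big\|_2^2\\
&\le C\,\E_{G,G'}(1+|G|^2)\big\|\sqrt f(\cdot-\varepsilon G)-\sqrt f(\cdot-\varepsilon G')\big\|_2^2 .
\end{align*}
The last step is convexity. Averaging over $S$ and using \eqref{eq:shift} proves \eqref{eq:blur}.

Next let $\|p\|_{C^2(S)}\le1$, let $\bar p$ be its average on $S$, and take $k(u)=(p(-u)-\bar p)\kappa_S(u)$. Then $|k*\mu|\le2f$, so Lemma \ref{lem:planar} and \eqref{eq:decay} give
\begin{equation}\label{eq:moments}
\E\sum_V\mu(V)\Big(\int p\,d(\mu_V-P_V)\Big)^2=\E\int\frac{(k*\mu)^2}f\le C\Lambda .
\end{equation}
Since $P_V$ is centred and supported where $|u|^2\le1/2$, Jensen's inequality gives $P_V*\gamma_\lambda\ge e^{-1/4}\gamma_\lambda$. Put $\sigma=\mu_V-P_V$ and bound relative entropy by the $\chi^2$ divergence:
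\[
\KL(\mu_V*\gamma_\lambda\|P_V*\gamma_\lambda)\le2\int_{\R^2}\frac{(\sigma*\gamma_\lambda)^2}{\gamma_\lambda}
=2\iint e^{\langle u,u'\rangle/\lambda^2}d\sigma\,d\sigma
=2\sum_{\beta\ne0}\frac{\lambda^{-2|\beta|}}{\beta!}\Big(\int u^\beta d\sigma\Big)^2 .
\]
The monomials are taken in coordinates along the edges of $S$. These coordinates are at most $1/2$ in absolute value, so the monomials are uniformly bounded in $C^2(S)$. Applying \eqref{eq:moments} to each of them gives the bound $C(e^{2/\lambda^2}-1)\Lambda$, which proves \eqref{eq:weak}.
\end{proof}

\subsection{From the Plane to All Dimensions}

We return to general even $d$. A subscript $i$ denotes the part of an observation that belongs to block $i$.

\begin{proposition}\label{prop:counts}
$\mathcal F\le CW_2^2(P,Q)$.
\end{proposition}

\begin{proof}
Fix $\ell$. Let $O=(S,\hat Z_\ell)$ and $\tilde O=(S,\hat Z_\ell+\varepsilon2^{-\ell}G)$. Then
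\[
K(O)=F_\ell,\qquad K(\tilde O)=\E\Ent(\rho_{\varepsilon2^{-\ell}}*\kappa_{2^{-\ell}S})\le H(\varepsilon2^{-\ell}).
\]
Pass from $O$ to $\tilde O$ one block at a time. With $R_i=(\tilde O_{<i},O_{>i})$,
\[
K(O)-K(\tilde O)=\sum_i\big[K(O_i\mid R_i)-K(\tilde O_i\mid R_i)\big].
\]
By (K2), the $i$-th term is the expectation of the left side of \eqref{eq:blur}, with $\mu$ the law of $Y_i$ given $R_i$. So it is at most
\[
C\varepsilon^{1/4}\sum_{j\ge1}2^{-5j/2}K(\Xi_{\ell+j,i}\mid\Xi_{\ell,i},R_i).
\]
The observation $R_i$ is a function of the other blocks of $\Xi_\ell$ and of independent noise. Hence (K2) and the chain rule give
\[
\sum_iK(\Xi_{\ell+j,i}\mid\Xi_{\ell,i},R_i)\le\sum_iK(\Xi_{\ell+j,i}\mid\Xi_\ell,\Xi_{\ell+j,<i})=F_{\ell+j}-F_\ell .
\]
This is the step in which the number of blocks disappears. We have shown that
\[
F_\ell\le H(\varepsilon2^{-\ell})+C\varepsilon^{1/4}\sum_{j\ge1}2^{-5j/2}F_{\ell+j}.
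\]
Take $\varepsilon$ to be a power of $1/2$, multiply by $4^{-\ell}$, and sum over $\ell$. Since $\sum_j4^j2^{-5j/2}<\infty$, Lemma \ref{lem:heat} gives
\[
\mathcal F\le C\varepsilon^{-2}W_2^2(P,Q)+C\varepsilon^{1/4}\mathcal F .
\]
As $\mathcal F$ is finite, a small universal $\varepsilon$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:inside}
There are numbers $N_j\ge0$ with $\sum_{j\ge0}4^{-j}N_j\le C\mathcal F$ such that, whenever $j\ge\ell$,
\[
\E\sum_{V\in\V_\ell}Q(V)\KL(Q_V*\gamma_{2^{-j}}\,\|\,P_V*\gamma_{2^{-j}})\le N_j .
\]
\end{proposition}

\begin{proof}
Let $\lambda=2^k$, with $k\ge0$ to be chosen. Put $Z_\ell=U_\ell+\lambda2^{-\ell}G$ and
\[
X_\ell=K(Z_\ell\mid\Xi_\ell)=\E\sum_{V\in\V_\ell}Q(V)\KL(Q_V*\gamma_{\lambda2^{-\ell}}\,\|\,P_V*\gamma_{\lambda2^{-\ell}}).
\]
Convexity of relative entropy gives $X_\ell\le d/2$. By the chain rule, (K2) and \eqref{eq:weak},
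\[
X_\ell=\sum_iK(Z_{\ell,i}\mid\Xi_\ell,Z_{\ell,<i})\le C\lambda^{-2}\sum_{j\ge1}2^{-5j/2}\sum_iK(\Xi_{\ell+j,i}\mid\Xi_\ell,Z_{\ell,<i}).
\]
The inner sum is at most
\[
\sum_iK(\Xi_{\ell+j,i},Z_{\ell,i}\mid\Xi_\ell,\Xi_{\ell+j,<i},Z_{\ell,<i})\le K(\Xi_{\ell+j},Z_\ell)\le F_{\ell+j}+X_{\ell+j}.
\]
The last inequality is (K1). Indeed, $Z_\ell$ can be simulated from $(\Xi_{\ell+j},Z_{\ell+j})$ by adding the offset between the two cell centres and more Gaussian noise.

Thus $\mathcal X=\sum_\ell4^{-\ell}X_\ell$ is finite and satisfies $\mathcal X\le C\lambda^{-2}(\mathcal F+\mathcal X)$. For a large universal $k$ we get $\mathcal X\le\mathcal F$. Set
\[
N_j=K(\Xi_{j+k},Z_{j+k})=F_{j+k}+X_{j+k},
\]
so that $\sum4^{-j}N_j\le2\cdot4^k\mathcal F$. The quantity to be bounded is $K(U_\ell+2^{-j}G\mid\Xi_\ell)$. For $j\ge\ell$, the pair $(\Xi_\ell,U_\ell+2^{-j}G)$ is a function of $(\Xi_{j+k},Z_{j+k})$, so (K1) completes the proof.
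\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $V\in\V_\ell$, the measure $P_V*\gamma_{2^{-\ell}}$ is the image of a standard Gaussian on $\R^{2d}$ under a $2^{1-\ell}$-Lipschitz map. By admissibility, (T) and Proposition \ref{prop:inside}, the level-$\ell$ term of $TW_D^2$ lies between $B_\ell$ and $8A^24^{-\ell}N_\ell$. Together with Propositions \ref{prop:lower} and \ref{prop:counts}, this gives
\[
cW_2^2(P,Q)\le\sum_\ell B_\ell\le TW_D^2(P,Q)\le CA^2\mathcal F\le CA^2W_2^2(P,Q).
\]
Taking for $D$ the centroid distance, with $A=1$, gives the statement about $\mathcal F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Fix $V\in\V_\ell$. Reflect $Q_V$ in the faces of $V$ to get a symmetric probability measure $\tilde Q$ on the torus whose periods are twice the sides of $V$. Let $\tilde P$ be uniform on this torus. The folding map onto $V$ is $1$-Lipschitz, so $W_2(P_V,Q_V)\le W_2(\tilde P,\tilde Q)$.

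By symmetry, $\KL(\tilde Q*\gamma_s\|\tilde P)$ equals the relative entropy between the folded images of $Q_V*\gamma_s$ and $P_V*\gamma_s$. So it is at most $\KL(Q_V*\gamma_s\|P_V*\gamma_s)$. Lemma \ref{lem:heat}, after dilation by $2^\ell$, now gives
\[
W_2^2(P_V,Q_V)\le C\sum_{j>\ell}4^{-j}\KL(Q_V*\gamma_{2^{-j}}\,\|\,P_V*\gamma_{2^{-j}}).
\]
Average over $V$ and apply Propositions \ref{prop:inside} and \ref{prop:counts}. This proves \eqref{eq:local}.

The lower bound in \eqref{eq:log} is Proposition \ref{prop:lower}. For the upper bound, the level-$\ell$ term is at most $\min\{CW_2^2(P,Q),\,d4^{-\ell}\}$. Sum over $\ell$, using $W_2^2(P,Q)\le d/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Given the cell, $Y$ and $Y'$ are independent with law $Q_V$. So $\E\mathcal L=\frac34\sum_\ell B_\ell$, and Theorem \ref{thm:main} applies. Every point of the cell is within $2^{-\ell}\sqrt d/2$ of its centre, so $|\mathcal L|\le d/4$.

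For the second part we use the polynomial argument of \citet{halmos}, which \citet{binkowski} applied to exact unbiased estimation of discrepancies. Let $Q_t=(1-t)P+t\delta_0$. Then $\E\psi$ is a polynomial in $t$.

Let $v\in[2^{-d(\ell+1)},2^{-d\ell}]$ be the volume of the level-$\ell$ cell containing $0$. By convexity, the relative entropy of the cell counts of $Q_t$ is at most $t\log(1/v)$. As $t\to0$, it is asymptotic to $t^2(1-v)/(2v)$. Dominated convergence gives $\mathcal F/t\to0$. Since $d\ge2$, Fatou's lemma gives
\[
\liminf_{t\to0}\frac{\mathcal F}{t^2}\ge\frac12\sum_{\ell\ge0}4^{-\ell}(2^{d\ell}-1)=\infty .
\]
By Theorem \ref{thm:main}, $W_2^2(P,Q_t)$ is $o(t)$ but not $O(t^2)$. No polynomial has both properties.
\end{proof}

\section{Examples}

The following examples, all with $d=2$, show why the construction has its present form. Let $Q^k$ have density $1+\frac12\cos(2\pi kx)$, where $x$ is the first coordinate. Moving mass within one period gives $W_2(P,Q^k)\le1/k$. Testing against the $1$-Lipschitz function $\cos(2\pi kx)/(2\pi k)$ gives $W_2(P,Q^k)\ge1/(8\pi k)$.

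\subsection{One level is not enough}

Fix $\ell$. By \eqref{eq:decay}, the first and second moments of $Q^k_V$ differ from those of $P_V$ by an amount whose mean square is $O(k^{-3})$. So the level-$\ell$ term of $TW^2_{GW}$ is $O(k^{-3})$, which is negligible compared with $W_2^2(P,Q^k)$. No fixed finite set of levels gives the lower bound in Theorem \ref{thm:main}.

\subsection{The random rotations are needed}

Replace $\V_\ell$ by a randomly shifted axis-parallel grid of mesh $2^{-\ell}$, and take $k=2^r$. For $\ell\le r$, each cell contains a whole number of periods. If its centre has first coordinate $x$, the centroid is displaced by $\pm\sin(2\pi kx)/(4\pi k)$. Each of these $r+1$ levels contributes $1/(32\pi^2k^2)$. The upper bound in \eqref{eq:intro} then fails by a factor of order $\log k$.

\subsection{The logarithm is needed without smoothing}

Take $D=W_2$, and let $Q$ be uniform on the grid of spacing $1/k$. Then $W_2^2(P,Q)=\int\operatorname{dist}^2(y,\operatorname{supp}Q)\,dP=1/(6k^2)$. If $k2^{-\ell}$ exceeds a universal constant, every $V\in\V_\ell$ has $Q(V)\ge P(V)/2$. Such a level contributes at least $W_2^2(P,Q)/2$, and the number of these levels has order $\log k$. So the logarithm in \eqref{eq:log} cannot be removed for the whole class of discrepancies covered there.

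\section{Discussion and Conclusion}

We have shown that tessellation turns weak discrepancies into ones equivalent to the Wasserstein distance from a uniform prior, with no loss in the dimension and no assumption on the encoded distribution. Up to constants, the choice among admissible local discrepancies does not matter, since centroids already suffice. The coarse levels replace the assignment step of TWAE. Theorem \ref{thm:batch} makes the advantage of designed batches precise.

The results have limits. The constants produced by our proof are large, and we have run no experiments. The equivalence holds in expectation over the tessellation, which suits stochastic training but does not certify a single draw. It also concerns the measurement of $W_2(P,Q)$ for a given $Q$. Algorithm \ref{alg} needs access to $Q$ restricted to a cell, and it does not reduce the number of samples needed to learn an unknown $Q$.

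Two questions remain open. The first is whether the logarithm in \eqref{eq:log} can be removed for the ordinary SW distance. The second is whether the ball and the Gaussian prior admit tessellations with dimension-free constants. Our proof uses both the product structure and the translation invariance of the torus, so these priors need a further idea.

\begin{thebibliography}{99}\small
\bibitem[Araki and Yamagami(1981)]{araki} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81, 1981.
\bibitem[Bakry et al.(2014)]{bakry} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Beck and Chen(1987)]{beck} J. Beck and W. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.
\bibitem[Bellemare et al.(2017)]{bellemare} M. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
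\bibitem[Bi\'nkowski et al.(2018)]{binkowski} M. Bi\'nkowski, D. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. \emph{ICLR}, 2018.
\bibitem[Bo\"it\'e et al.(2026)]{boite} S. Bo\"it\'e, J. Delon, and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
\bibitem[Bonnotte(2013)]{bonnotte} N. Bonnotte. \emph{Unidimensional and Evolution Methods for Optimal Transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.
\bibitem[Carlier et al.(2025)]{carlier} G. Carlier, A. Figalli, Q. M\'erigot, and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.
\bibitem[Charikar(2002)]{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[Dereich et al.(2013)]{dereich} S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
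\bibitem[Erbar(2010)]{erbar} M. Erbar. The heat equation on manifolds as a gradient flow in the Wasserstein space. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 46, 2010.
\bibitem[Fournier and Guillin(2015)]{fournier} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Gai and Zhang(2020)]{gai} K. Gai and S. Zhang. Tessellated Wasserstein auto-encoders. arXiv:2005.09923, 2020.
\bibitem[Gelbrich(1990)]{gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147, 1990.
\bibitem[Graf and Luschgy(2000)]{graf} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem[Griepentrog et al.(2008)]{griepentrog} J. Griepentrog, W. H\"oppner, H.-C. Kaiser, and J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. \emph{Note Mat.}, 28, 2008.
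\bibitem[Halmos(1946)]{halmos} P. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17, 1946.
\bibitem[Indyk and Thaper(2003)]{indyk} P. Indyk and N. Thaper. Fast image retrieval via embeddings. \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.
\bibitem[Kolouri et al.(2019)]{kolouri} S. Kolouri, P. Pope, C. Martin, and G. Rohde. Sliced Wasserstein auto-encoders. \emph{ICLR}, 2019.
\bibitem[Lehec(2013)]{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\bibitem[Loeper(2006)]{loeper} G. Loeper. Uniqueness of the solution to the Vlasov--Poisson system with bounded density. \emph{J. Math. Pures Appl.}, 86, 2006.
\bibitem[Mikulincer(2021)]{mikulincer} D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the F\"ollmer process. arXiv:1906.05904, version of 2021.
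\bibitem[Naor and Schechtman(2007)]{naor} A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem[Niles-Weed and Berthet(2022)]{niles} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Peyre(2018)]{peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631, version of 2018.
\bibitem[Talagrand(1996)]{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Teshigawara et al.(2026)]{teshigawara} K. Teshigawara, K. Oh, K. Kobayashi, and K. Nakata. Kd-tree based Wasserstein distance approximation for high-dimensional data. arXiv:2601.12975, 2026.
\bibitem[Tolsa(2012)]{tolsa} X. Tolsa. Mass transport and uniform rectifiability. \emph{Geom. Funct. Anal.}, 22, 2012.
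\bibitem[Tolstikhin et al.(2018)]{tolstikhin} I. Tolstikhin, O. Bousquet, S. Gelly, and B. Sch\"olkopf. Wasserstein auto-encoders. \emph{ICLR}, 2018.
\bibitem[Zamir and Feder(1996)]{zamir} R. Zamir and M. Feder. On lattice quantization noise. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\end{thebibliography}

\end{document}
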